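# LOCAL POLYNOMIAL FILTERING WITH REMIXED NOISE: UNIFORM STRONG RATES AND MINIMAX LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary signal is recorded both with and without additive i.i.d. noise that is independent of it. The nonlinear filter based on $d$ consecutive noisy values is estimated by local polynomial fitting, after the recorded noise values have been recombined with all the signal windows. Only the filter is assumed to be smooth. Under moment and mixing conditions, uniform almost sure rates are obtained for the filter and its derivatives on compact sets near which the design density is bounded below. For noise with a bounded density, the rate is that of univariate regression for every fixed $d$. If the signal also has a bounded moment-weighted density and the filter has smoothness above $1/2$, the filter is estimated at the rate $(\ln n/n)^{1/2}$. These are two cases of a formula that also covers singular laws. For the conditional mean, the formula is shown to be minimax, logarithm included.

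**Keywords.** Nonlinear filtering; local polynomial fitting; convolution estimators; strong mixing; minimax rates.

## 1. INTRODUCTION

Let $\{Y_i\}$ be a real stationary signal, let $\{\varepsilon_i\}$ be i.i.d. noise independent of the signal, and put $X_i=Y_i+\varepsilon_i$. Neither law is known. Fix $d\ge1$, write $\boldsymbol X_i=(X_{i+1},\dots,X_{i+d})$, and define $\boldsymbol Y_i$ and $\boldsymbol\varepsilon_i$ likewise. For a given function $\psi$, the filter of length $d$ is

$$m(\boldsymbol x)=E\{\psi(Y_d)\mid \boldsymbol X_0=\boldsymbol x\}. \tag{1.1}$$

We wish to estimate $m$ and its partial derivatives $D^{\boldsymbol j}m$ from a training record $\{Y_i,X_i\}_{i=1}^n$.

Masry (1996) lists filtering among the applications of local polynomial regression for time series. For a fit of degree $p$, and with $s=p+1$, his Theorem 6 gives the uniform almost sure rate

$$(\ln n/n)^{(s-|\boldsymbol j|)/(2s+d)}, \tag{1.2}$$

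which he identifies with the optimal rate of Stone (1982). Later work, such as Hansen (2008) and Kong, Linton and Xia (2010), allows more general kernels, domains and loss functions, with the same dependence on $d$. Stone's lower bound, however, ranges over general regression models. Is (1.2) optimal for a filter?

For $d\ge2$ it is not, even under Masry's hypotheses. In the model above, those hypotheses, with his explicit mixing rate, allow $d$ to be replaced by $1$ in (1.2). This is Corollary 2 below.

The purpose of the present work is to find the correct rate. Suppose, roughly, that an interval of length $r$ has probability $O(r^a)$ for the noise and $O(r^b)$ for each signal coordinate, where $a,b\in[0,1]$. Condition 1 is the exact statement. Let $m$ have Hölder smoothness $s>0$, and put

$$d_*=\max\{d(1-a),\,1-b\},\qquad 
h_n^*=\max\left\{\left(\frac{\ln n}{n}\right)^{1/(2s+d_*)},\ \left(\frac{\ln n}{n^{d+1}}\right)^{1/(2s+d)}\right\}. \tag{1.3}$$

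Under moment and mixing conditions, and where the design density is bounded below, we attain the uniform rate $(h_n^*)^{s-|\boldsymbol j|}$. For $\psi(y)=y$ we prove that no estimator does better over the corresponding class.

The effective dimension $d_*$ equals $d$ when the noise may have atoms. It is at most $1$ when the noise has a bounded density, and it is $0$ when $a=b=1$. The second entry in $h_n^*$ matters only if $s<1/2$. It gives Stone's $d$-variate rate for a sample of size $n^{d+1}$.

The estimator is as follows. The values $\varepsilon_i=X_i-Y_i$ are observed. Form $d$ disjoint groups of $n_0=\lfloor n/d\rfloor$ of them, with empirical measures $\hat\nu_1,\dots,\hat\nu_d$. Let $\hat\mu$ be the empirical measure of $\boldsymbol Y_0,\dots,\boldsymbol Y_{n-d}$, and define the *remixed* measure $\hat P=\hat\mu\otimes\hat\nu_1\otimes\cdots\otimes\hat\nu_d$. Let $p$ be the integer with $p<s\le p+1$. Let $K\ge0$ be a Lipschitz function, not identically zero, that vanishes outside $[-1,1]^d$. In the usual multi-index notation, minimize

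$$\int\Big\{\psi(y_d)-\sum_{|\boldsymbol j|\le p}\beta_{\boldsymbol j}\Big(\frac{\boldsymbol y+\boldsymbol e-\boldsymbol x}{h}\Big)^{\boldsymbol j}\Big\}^2K\Big(\frac{\boldsymbol y+\boldsymbol e-\boldsymbol x}{h}\Big)\,\hat P(d\boldsymbol y,d\boldsymbol e), \tag{1.4}$$

and set $\widehat{D^{\boldsymbol j}m}(\boldsymbol x)=\boldsymbol j!\,h^{-|\boldsymbol j|}\hat\beta_{\boldsymbol j}$. For a product kernel the sums over the noise factorize, so a fit takes $O(n^2)$ operations.

Recombining independent components is an established idea. Frees (1994) used it to estimate densities of functions of several observations at the rate $n^{-1/2}$. It was developed by Saavedra and Cao (2000), Giné and Mason (2007) and Schick and Wefelmeyer (2007, 2013), which are the closest precedents for our upper bounds. It is also used to augment training data in source separation (Uhlich et al., 2017).

The cited density results are root-$n$ theorems under smoothness or empirical process conditions on component or conditional densities. Here the component laws may be rough or singular, and smoothness is required only of a ratio of two convolutions. To my knowledge, neither the rates given by (1.3) nor the matching lower bounds have appeared before. The change of regime at low smoothness resembles the one found by Bickel and Ritov (1988) and Birgé and Massart (1995) for integral functionals, and we borrow their use of random signs.

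Section 2 states the conditions and decomposes the error. Section 3 gives the uniform strong rates and Section 4 the lower bounds. Section 5 shows that the second regime in (1.3) can be avoided under integrated squared loss.

## 2. DECOMPOSITION OF THE ERROR OF THE REMIXED FIT

Let $\mu$ be the law of $\boldsymbol Y_0$ and $\nu$ that of $\varepsilon_1$. Fix $A\ge1$, $\sigma>2$, a compact set $D\subset R^d$ and an open set $D'\supset D$. Put $\Psi(y)=\{1+|\psi(y)|\}^\sigma$. For $J\subset\{1,\dots,d\}$, let $\boldsymbol X^J$ have $k$th coordinate $Y_k$ if $k\in J$ and $X_k$ otherwise.

CONDITION 1.

(a) $E\Psi(Y_d)\le A$.

(b) $\nu(I)\le Ar^a$ for every interval $I$ of length $r\in(0,1]$.

(c) $E[\Psi(Y_d)1\{\boldsymbol X^J\in Q\}]\le Ar^{d-(1-b)|J|}$ for every $J$ and every cube $Q$ of side $r\in(0,1]$.

Taking $J$ empty shows that $\boldsymbol X_0$ has a density $f\le A$.

REMARK 1. Suppose that (a) holds and that $\nu$ has a bounded density. Conditioning on the signal shows that (b) and (c) hold with $a=1$, $b=0$ and a larger $A$, whatever the law of the signal. If $\Psi(y_d)\mu(d\boldsymbol y)$ has a bounded density, then (c) holds with $b=1$.

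CONDITION 2. On $D'$ we have $f\ge1/A$, the derivatives of $m$ of orders $0,\dots,p$ are bounded by $A$, and those of order $p$ are Hölder continuous with exponent $s-p$ and constant $A$.

For functions $\chi$ and $H$, define

$$\Gamma_n(\boldsymbol x;\chi,H)=h^{-d}\int\chi(y_d)H\Big(\frac{\boldsymbol y+\boldsymbol e-\boldsymbol x}{h}\Big)d\hat P .$$

The factors of $\hat P$ are independent, so its expectation is

$$\Gamma(\boldsymbol x;\chi,H)=h^{-d}E\Big\{\chi(Y_d)H\Big(\frac{\boldsymbol X_0-\boldsymbol x}{h}\Big)\Big\}.$$

Put $H_{\boldsymbol j}(\boldsymbol u)=\boldsymbol u^{\boldsymbol j}K(\boldsymbol u)$. For $|\boldsymbol j|,|\boldsymbol k|\le p$, let the matrix $\boldsymbol S_n$ have entries $\Gamma_n(\boldsymbol x;1,H_{\boldsymbol j+\boldsymbol k})$, and let the vector $\boldsymbol\tau_n$ have entries $\Gamma_n(\boldsymbol x;\psi,H_{\boldsymbol j})$. Denote their expectations by $\boldsymbol S$ and $\boldsymbol\tau$.

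The minimizer of (1.4) is $\hat{\boldsymbol\beta}=\boldsymbol S_n^{-1}\boldsymbol\tau_n$; we take $\hat{\boldsymbol\beta}=\boldsymbol 0$ if $\boldsymbol S_n$ is singular. Let $\boldsymbol\beta$ have entries $h^{|\boldsymbol j|}D^{\boldsymbol j}m(\boldsymbol x)/\boldsymbol j!$. When $\boldsymbol S_n$ is invertible,

$$\boldsymbol S_n(\hat{\boldsymbol\beta}-\boldsymbol\beta)=(\boldsymbol\tau_n-\boldsymbol\tau)-(\boldsymbol S_n-\boldsymbol S)\boldsymbol\beta+(\boldsymbol\tau-\boldsymbol S\boldsymbol\beta). \tag{2.1}$$

Throughout, $C$ denotes a constant that depends only on the fixed parameters. Under Conditions 1 and 2, for small $h$ and all $\boldsymbol x\in D$,

$$\|\boldsymbol S^{-1}\|\le C,\qquad \|\boldsymbol\tau-\boldsymbol S\boldsymbol\beta\|\le Ch^s. \tag{2.2}$$

For the first bound, note that $\boldsymbol v^{\mathrm T}\boldsymbol S\boldsymbol v\ge A^{-1}\int(\sum v_{\boldsymbol j}\boldsymbol u^{\boldsymbol j})^2K(\boldsymbol u)\,d\boldsymbol u$, a fixed positive definite form. For the second, the $\boldsymbol j$th entry of $\boldsymbol\tau-\boldsymbol S\boldsymbol\beta$ is the integral of $H_{\boldsymbol j}(\boldsymbol u)f(\boldsymbol x+h\boldsymbol u)$ times the Taylor remainder of $m(\boldsymbol x+h\boldsymbol u)$.

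Finally, let $\alpha(l)$ be the strong mixing coefficient of $\{Y_i\}$, and let $\rho(l)$ be the maximal correlation between the two vectors $\boldsymbol Y_0$ and $\boldsymbol Y_l$.

CONDITION 3.

(a) $\alpha(l)\le Al^{-c}$ for $l\ge1$, where $c>0$.

(b) $\sum_{l\ge1}\rho(l)\le A$.

## 3. UNIFORM STRONG RATES FOR THE FILTER AND ITS DERIVATIVES

### 3.1. *Main results*

The role of the usual local sample size $nh^d$ is played by

$$N_n=N_n(h)=\min\{nh^{d(1-a)},\ nh^{1-b},\ n^{d+1}h^d\}.$$

Put $u_n=(\ln n/N_n)^{1/2}$.

CONDITION 4. The bandwidth is $h=h_n=n^{-\theta+o(1)}$ with $\theta>0$. The number $\gamma=\min\{1-\theta d_*,\,d+1-\theta d\}$ satisfies $\gamma>2/\sigma$ and

$$(c+1)(\gamma-2/\sigma)>4+d(2\theta+\gamma). \tag{3.1}$$

Thus $N_n=n^{\gamma+o(1)}$.

We write $Z_n=O^*(r_n)$ if there is a constant $C$ with two properties: almost surely $Z_n\le Cr_n$ for all large $n$; and $P[Z_n>Cr_n]\to0$ uniformly over the models satisfying the stated conditions.

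THEOREM 1. *Let Conditions 1, 3 and 4 hold. Let $\chi$ be $1$ or $\psi$, and let $H$ be Lipschitz and vanish outside $[-1,1]^d$. Then*

$$\sup_{\boldsymbol x\in D}|\Gamma_n(\boldsymbol x;\chi,H)-\Gamma(\boldsymbol x;\chi,H)|=O^*(u_n).$$

*Condition 3(b) is not needed if $a=1$ and $\theta<1$.*

THEOREM 2. *Under the conditions of Theorem 1 and Condition 2, for $|\boldsymbol j|\le p$,*

$$\sup_D|\widehat{D^{\boldsymbol j}m}-D^{\boldsymbol j}m|=O^*\{h_n^{-|\boldsymbol j|}(u_n+h_n^s)\}.$$

*In particular, if $h_n=h_n^*$ satisfies Condition 4, the error is $O^*\{(h_n^*)^{s-|\boldsymbol j|}\}$.*

The bandwidth $h_n^*$ solves $h^{2s}N_n(h)=\ln n$. As in Masry's theorem, one bandwidth serves all the derivatives.

COROLLARY 1. *Let Conditions 1, 2 and 3(a) hold with $a=1$, so that $d_*=1-b$. Suppose that $2s+d_*>1$ and*

$$(c+1)\Big(\frac{2s}{2s+d_*}-\frac2\sigma\Big)>4+d\,\frac{2s+2}{2s+d_*}. \tag{3.2}$$

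*Then, with $h_n=h_n^*$ and $|\boldsymbol j|\le p$,*

$$\sup_D|\widehat{D^{\boldsymbol j}m}-D^{\boldsymbol j}m|=O^*\{(\ln n/n)^{(s-|\boldsymbol j|)/(2s+d_*)}\}.$$

COROLLARY 2. *In the filtering model of Section 1, let $s=p+1$. Assume the hypotheses of Masry (1996, Theorem 6), with the mixing rate in his (4.11), for his optimal bandwidth $(\ln n/n)^{1/(2s+d)}$. Then the remixed estimator with bandwidth $(\ln n/n)^{1/(2s+1)}$ satisfies, for $|\boldsymbol j|\le p$,*

$$\sup_D|\widehat{D^{\boldsymbol j}m}-D^{\boldsymbol j}m|=O\{(\ln n/n)^{(s-|\boldsymbol j|)/(2s+1)}\}\quad\text{almost surely.}$$

REMARK 2. Let Conditions 1–3 hold with $a=b=1$, $s=1/2$ and $(c+1)(1-2/\sigma)>4+3d$. By Theorem 2, the local constant fit with $h=1/n$ has uniform error $O^*\{(\ln n/n)^{1/2}\}$. For $d\ge2$, a given cube of side $1/n$ usually contains none of the original observations.

### 3.2. *Proofs*

The first lemma is the moment argument used by Janson, Oleszkiewicz and Ruciński (2004) for subgraph counts.

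LEMMA 1. *Let $V$ be a finite sum of nonnegative terms, each a function of at most $2d$ of the $\varepsilon_i$, and let $r$ be a positive integer. If $E(V\mid\varepsilon_i,\,i\in\mathcal I)\le B$ whenever $|\mathcal I|\le2dr$, then $P[V>3B]\le3^{-r}$.*

PROOF. For $l\le r$, each product in the expansion of $V^{l-1}$ involves at most $2dr$ variables. Multiply it by $V$ and condition on those variables. Summing gives $EV^l\le B\,EV^{l-1}$. Hence $EV^r\le B^r$, and Markov's inequality applies. □

Fix $\boldsymbol x$ and let $I_k=[x_k-2h,x_k+2h]$. For finite measures $\omega_k$ on the line, put

$$\Lambda(\omega_1,\dots,\omega_d)=h^{-d}\int\Psi(y_d)\prod_{k=1}^d\omega_k(I_k-y_k)\,\mu(d\boldsymbol y).$$

If $\omega_k=\nu$ for $k\notin J$, then

$$\Lambda(\omega_1,\dots,\omega_d)\le C\prod_{k\in J}\{h^{b-1}\|\omega_k\|\}, \tag{3.3}$$

where $\|\omega_k\|$ is the total mass. For point masses this is Condition 1(c), and the general case follows by integration. Put also

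$$F(\boldsymbol y)=h^{-d}\prod_{k=1}^d\hat\nu_k(I_k-y_k),\qquad \bar G_k(e)=\Lambda(\hat\nu_1,\dots,\hat\nu_{k-1},\delta_e,\nu,\dots,\nu),$$

where $\delta_e$ is the unit mass at $e$.

LEMMA 2. *Let Conditions 1 and 4 hold, and let $R>0$. There is a constant $C$ such that, for large $n$ and any fixed $\boldsymbol x$, $e$ and $k$, each of the following fails with probability at most $n^{-R}$:*

(i) $\Lambda(\hat\nu_1,\dots,\hat\nu_k,\nu,\dots,\nu)\le C$, *where* $0\le k\le d$;

(ii) $\bar G_k(e)\le Ch^{b-1}$;

(iii) $\int\Psi(y_d)F^2(\boldsymbol y)\,\mu(d\boldsymbol y)\le Cn/N_n$;

(iv) $\sup F\le Ch^{-d}(h^a+n^{-1}\ln n)^d$.

PROOF. Take $r=\lceil R\ln n\rceil$ and condition on $\{\varepsilon_i,\,i\in\mathcal I\}$, where $|\mathcal I|\le2dr$. Write $E'$ for the conditional expectation. The $\hat\nu_k$ remain independent.

Let $\omega_k$ be $|\mathcal I|$ times the part of $\hat\nu_k$ contributed by the indices in $\mathcal I$. Since $nh^{1-b}\ge N_n$, we have $\|\omega_k\|\le|\mathcal I|^2/n_0=o(h^{1-b})$. For an interval $I$ of length $4h$,

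$$E'\hat\nu_k(I)\le(\nu+\omega_k)(I),$$

$$E'\hat\nu_k(I)^2\le2\omega_k(I)/n_0+2\nu(I)^2+2\nu(I)/n_0\le C(h^a+n^{-1})(\nu+\omega_k)(I).$$

Insert these bounds, expand $\Lambda$ by multilinearity and use (3.3). The conditional expectations of the quantities in (i), (ii) and (iii) are then at most $C$, $Ch^{b-1}$ and $Ch^{-d}(h^a+n^{-1})^d$, respectively. The last of these is at most $Cn/N_n$. Lemma 1 gives (i)–(iii).

For (iv), an interval of length $4h$ that contains $\varepsilon_i$ lies in $[\varepsilon_i-4h,\varepsilon_i+4h]$. Given $\varepsilon_i$, the number of other noise values in this larger interval is binomial with mean at most $Cnh^a$. By Bernstein's inequality it exceeds $C(nh^a+\ln n)$ with probability at most $n^{-R-1}$. A union bound over $i$ completes the proof. □

We shall use the following inequality (Liebscher, 1996, Theorem 2.1). Let $\{Z_i\}$ be stationary and centered, with $|Z_i|\le B$ and strong mixing coefficient $\alpha'$. Put $v_q=\max_{l\le q}\operatorname{var}(Z_1+\dots+Z_l)$. If $1\le q\le n$ and $z>4qB$, then

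$$P\Big[\Big|\sum_{i=1}^nZ_i\Big|>z\Big]\le4\exp\Big(-\frac{z^2}{64nv_q/q+8zqB/3}\Big)+\frac{4n}{q}\alpha'(q). \tag{3.4}$$

PROOF OF THEOREM 1. We first work at a fixed $\boldsymbol x$. At this stage $H$ may be any bounded measurable function vanishing outside $[-2,2]^d$, and $\chi$ any function with $|\chi|\le1+|\psi|$. Fix a large $R$.

Define $\Gamma^{(k)}$ like $\Gamma_n$, but with $\hat P$ replaced by $\mu\otimes\hat\nu_1\otimes\cdots\otimes\hat\nu_k\otimes\nu^{\otimes(d-k)}$. Then

$$\Gamma_n-\Gamma=(\Gamma_n-\Gamma^{(d)})+\sum_{k=1}^d(\Gamma^{(k)}-\Gamma^{(k-1)}).$$

*The noise terms.* We have $\Gamma^{(k)}-\Gamma^{(k-1)}=\int G\,d(\hat\nu_k-\nu)$ for a random function $G$ that depends only on the first $k-1$ groups. It satisfies

$$|G|\le C\bar G_k\le Ch^{-d}\le Cn^{d+1}.$$

Let $\mathcal B$ be the set of $e$ at which Lemma 2(ii) fails. It is independent of $\hat\nu_k$, and $E\nu(\mathcal B)\le n^{-R}$ by Fubini's theorem. Hence, outside an event of probability $O(n^{d+2-R})$, we have $\hat\nu_k(\mathcal B)=0$ and $\nu(\mathcal B)\le n^{-d-2}$. The set $\mathcal B$ then contributes $O(1/n)$ to the integral.

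Off $\mathcal B$ we have $|G|\le Ch^{b-1}$. On the event in Lemma 2(i) for $k-1$, we also have $\int|G|\,d\nu\le C$, and so $\int_{\mathcal B^c}G^2d\nu\le Ch^{b-1}$. Apply Bernstein's inequality conditionally on the first $k-1$ groups. Outside an event of probability $O(n^{d+2-R})$, this gives

$$|\Gamma^{(k)}-\Gamma^{(k-1)}|\le C\Big(\frac{\ln n}{nh^{1-b}}\Big)^{1/2}+C\frac{\ln n}{nh^{1-b}}\le Cu_n.$$

*The signal term.* Let $T_n=n^{1/\sigma}\ln n$ and $\Omega_n=\{\max_{1\le i\le n}|\psi(Y_i)|\le T_n\}$. Then $P[\Omega_n^c]\le A(\ln n)^{-\sigma}$. Also $\sum_{i\ge2}P[|\psi(Y_i)|>T_i]<\infty$ and $T_n\uparrow\infty$, so almost surely $\Omega_n$ occurs for all large $n$.

Condition on noise values for which (i), (iii) and (iv) of Lemma 2 hold. This does not change the law of the signal. Put

$$Z(\boldsymbol y)=\chi(y_d)1\{|\psi(y_d)|\le T_n\}\,h^{-d}\int H\Big(\frac{\boldsymbol y+\boldsymbol e-\boldsymbol x}{h}\Big)\prod_k\hat\nu_k(de_k).$$

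On $\Omega_n$ we have $\Gamma_n=\int Z\,d\hat\mu$. By (i),

$$\Big|\Gamma^{(d)}-\int Z\,d\mu\Big|\le CT_n^{1-\sigma}\le Cn^{-1/2}\le Cu_n.$$

By (iv), the variables $Z_i=Z(\boldsymbol Y_i)-\int Z\,d\mu$ are bounded by $B=CT_n(\ln n)^dn/N_n$. By (iii) and Condition 3(b),

$$v_q\le Cqn/N_n. \tag{3.5}$$

If $a=1$ and $\theta<1$, (3.5) holds without Condition 3(b). In that case (iv) gives $F\le C$, so $E|Z_i|^\sigma\le C$. Davydov's inequality (Hall and Heyde, 1980, Corollary A2) gives $|\operatorname{cov}(Z_0,Z_l)|\le C\alpha(l-d+1)^{1-2/\sigma}$ for $l\ge d$. This is summable because (3.1) implies $c(1-2/\sigma)>1$. Thus $v_q\le Cq$, and $N_n\le n$.

Apply (3.4) to the $n-d+1$ variables $Z_i$, with $z=C_1nu_n$ and $q=\lfloor n^{\gamma/2-1/\sigma-\eta}\rfloor$ for a small $\eta>0$. Both $qB/z$ and $zqB/(n^2/N_n)$ equal $n^{-\eta+o(1)}$. For large $C_1$, the exponential term is therefore $O(n^{-R})$. Together with the noise terms, this yields

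$$P[\Omega_n,\ |\Gamma_n-\Gamma|>Cu_n]\le C(n^{d+2-R}+nq^{-c-1}), \tag{3.6}$$

uniformly in $\boldsymbol x$.

*The supremum.* Choose an $hu_n$-net of $D$ with at most $n^{d(\theta+\gamma/2)+o(1)}$ points. By (3.1), this number times the right-hand side of (3.6) is summable in $n$ when $\eta$ is small and $R$ is large. So the maximal error over the net is $O^*(u_n)$.

This applies to the pair $(\chi,H)$ in the theorem. It also applies to $(|\chi|,H^+)$, where $H^+$ is the indicator of $[-2,2]^d$. If $\boldsymbol x'$ is the net point nearest to $\boldsymbol x$, the Lipschitz property gives

$$|\Gamma_n(\boldsymbol x;\chi,H)-\Gamma_n(\boldsymbol x';\chi,H)|\le Cu_n\Gamma_n(\boldsymbol x';|\chi|,H^+),$$

and the same inequality holds for $\Gamma$. Since $\Gamma(\boldsymbol x';|\chi|,H^+)\le C$ by Condition 1(c), the theorem follows. □

PROOF OF THEOREM 2. By Theorem 1 and (2.2), $\sup_D\|\boldsymbol S_n^{-1}\|=O^*(1)$. The vector $\boldsymbol\beta$ is bounded, so (2.1) gives $\sup_D\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|=O^*(u_n+h^s)$. □

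PROOF OF COROLLARY 1. When $2s+d_*>1$, the first entry of $h_n^*$ is eventually the larger. Thus $\theta=1/(2s+d_*)<1$ and $\gamma=2s\theta$, and (3.1) becomes (3.2). □

PROOF OF COROLLARY 2. Masry's Condition 7(b) requires the conditional density of $\boldsymbol X_0$ given $Y_d=y$ to be bounded. This conditional law is the product of a law on $R^{d-1}$ and the translate of $\nu$ by $y$. Integrating the first $d-1$ coordinates over a bounded set of positive conditional probability shows that $\nu$ has a bounded density. By his moment condition and Remark 1, our Condition 1 holds with $a=1$ and $b=0$.

His density $f$ is continuous and positive on $D$, and $m$ has $p+1$ continuous derivatives. Hence Condition 2 holds on a neighborhood of $D$.

Put $t=d/(2s+d)$. His (4.11) requires $1-t-2/\sigma>0$ and

$$c(1-t-2/\sigma)>(3+2d)/\sigma+(7/2+d)(1+t).$$

It follows that $(c+1)(1-t-2/\sigma)>4+d(1+t)$. Since $t\ge1/(2s+1)$, this implies (3.2) with $d_*=1$. □

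## 4. MINIMAX LOWER BOUNDS

### 4.1. *Main results*

In this section $\psi(y)=y$, $D=[0,1]^d$ and $D'=(-1,2)^d$. Let $\mathcal P$ be the class of filtering models that satisfy Conditions 1–3.

THEOREM 3. *Let $a,b\in[0,1]$, $s>0$, $\sigma>2$ and $c>0$, and let $A$ be sufficiently large. There is $c_0>0$ such that, for $|\boldsymbol j|\le p$,*

$$\inf_{\hat g}\ \sup_{P\in\mathcal P}P\Big[\sup_D|\hat g-D^{\boldsymbol j}m|\ge c_0(h_n^*)^{s-|\boldsymbol j|}\Big]\to1,$$

*where the infimum is over all estimators based on $\{Y_i,X_i\}_{i=1}^n$. This remains true if the noise is required to be bounded and the signal to be bounded and 1-dependent.*

Combining Theorems 2 and 3 gives the exact rate.

COROLLARY 3. *In the setting of Theorem 3, suppose that $\sigma$ and $c$ are large enough for $h_n^*$ to satisfy Condition 4. Then $(h_n^*)^{s-|\boldsymbol j|}$ is the minimax rate in probability over $\mathcal P$ for uniform estimation of $D^{\boldsymbol j}m$ on $D$, and the estimator (1.4) attains it.*

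### 4.2. *Proofs*

The idea is to place the same fine sign pattern in the laws of the signal and of the noise. On a grid of mesh $h$, their convolution is nearly flat except at the one point where the patterns align. That point is hard to locate from the data.

PROOF OF THEOREM 3. Let $M=\lceil1/h_n^*\rceil$, $h=1/M$ and $\delta=\eta h^s$, where $\eta\in(0,1)$ is a small constant. Then

$$\delta^2N_n(h)\le\eta^2\ln n. \tag{4.1}$$

We are in *case I* if $N_n(h)=\min\{nh^{d(1-a)},n^{d+1}h^d\}$. Otherwise $N_n(h)=nh^{1-b}$, and we are in *case II*.

*Step 1: combs.* Fix an even $C^\infty$ function $\phi$ supported in $(-1/2,1/2)$, with $|\phi|\le1/2$, $\int\phi=0$ and $\phi_2=\int\phi^2>0$.

For an exponent $g\in[0,1]$, let $Z$ be the set of multiples of $h\lceil M^{1-g}\rceil$ in $[0,1)$. Its cardinality $L$ satisfies

$$M^g/2\le L\le\min(2M^g,M).$$

Call the intervals $[z-h/2,z+h/2]$, $z\in Z$, the teeth of the comb, and let $\kappa$ be the uniform law on their union. For an interval $I$ of length $r\le1$,

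$$\kappa(I)\le4r^g. \tag{4.2}$$

Indeed, $\kappa(I)\le r/(Lh)$ if $r\le h$, and $\kappa(I)\le1/L+2r$ if $r\ge h$.

Given signs $\xi_z=\pm1$ for $z\in Z$, define the pattern

$$\pi(u)=\sum_{z\in Z}\xi_z\phi\{(u-z)/h\}.$$

Its moments of orders $0$ and $1$ vanish on every tooth. We put $\xi_z=0$ for $z\notin Z$.

We use $d$ combs $(\kappa_k,\pi_k)$, with $L_k$ teeth and signs $\xi=(\xi_{k,z})$. In case I they all have exponent $a$. In case II the first $d-1$ have exponent $1$ and the last has exponent $b$.

*Step 2: the models.* Let $\mathcal T$ be the set of multiples of $(p+1)h$ in $[0,1/2]$, and let $\ell$ be the uniform law on $[-4,4]$. Given $t\in\mathcal T$ and $\xi$, define laws $\lambda_k,\nu_k$ and functions $q_k$ as follows.

| | $\lambda_k$ | $\nu_k$ | $q_k(u)$ |
|---|---|---|---|
| $k=0$ | $\ell$ | uniform on $[0,1]$ | not used |
| $1\le k<d$ | $\ell$ | $(1+\pi_k)\kappa_k$ | $\pi_k(-u)$ |
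| $k=d$, case I | $\ell$ | $(1+\pi_d)\kappa_d$ | $\delta\pi_d(t-u)$ |
| $k=d$, case II | $\kappa_d$ | $\{1+\delta\pi_d(t-\cdot)\}\ell$ | $\pi_d(u)$ |

For $k\ge1$ we have $\int q_k\,d\lambda_k=0$. The noise law $\nu$ is the equal mixture, over $k=0,\dots,d$, of $\nu_k$ translated by $-20k$. Let $\lambda$ be the equal mixture of the $\lambda_k$ translated by $20k$.

To define the signal, draw i.i.d. labels $\zeta_i$ uniformly from $\{0,\dots,d\}$ and put $Y_i=20\zeta_i+U_i$. A *run* is a block of $d$ consecutive times with labels $1,2,\dots,d$ in that order. Distinct runs are disjoint. Given the labels, the $U_i$ on each run have joint law

$$\Big\{1+\prod_{k=1}^dq_k(u_k)\Big\}\prod_{k=1}^d\lambda_k(du_k).$$

Each remaining $U_i$ has law $\lambda_{\zeta_i}$. The runs and the remaining variables are conditionally independent.

This signal is bounded and stationary. Integrating out any one coordinate of a run removes its perturbation. Hence, for any finite set $\mathcal E$ of times, the density of $(Y_i)_{i\in\mathcal E}$ with respect to $\lambda^{\otimes\mathcal E}$ is

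$$\prod_{i:\,\{i+1,\dots,i+d\}\subset\mathcal E}\{1+q(\boldsymbol y_i)\},\qquad q(\boldsymbol y)=\prod_{k=1}^dq_k(y_k-20k). \tag{4.3}$$

This density factorizes across any gap in $\mathcal E$. So the signal is 1-dependent, and Condition 3 holds.

By (4.2), $\nu(I)\le Cr^a$ and $\lambda(I)\le Cr^b$ for intervals of length $r\le1$. Also $\lambda$ has a bounded density in case I, and $\nu$ has one in case II. In both cases, therefore, $\lambda*\nu$ has a bounded density. Since $\mu\le2\lambda^{\otimes d}$ and $\Psi(Y_d)$ is bounded, Condition 1 holds.

*Step 3: the filter.* For $r=0,1$, let $B_r$ be the density of $\{y^r\lambda(dy)\}*\nu$, and let $W_{k,r}$ be the density of $\{y^rq_k(y-20k)\lambda(dy)\}*\nu$. By (4.3),

$$f=\prod_{k\le d}B_0(x_k)+\prod_{k\le d}W_{k,0}(x_k),$$

$$mf=B_1(x_d)\prod_{k<d}B_0(x_k)+W_{d,1}(x_d)\prod_{k<d}W_{k,0}(x_k).$$

For $x\in(-1,2)$, only signal and noise components with the same label contribute. Put $w=1/\{8(d+1)^2\}$. Label $k$ contributes $w\int(20k+x-u)^r\nu_k(du)$ to $B_r(x)$. The exception is label $d$ in case II, which contributes

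$$w\int(20d+u)^r\{1+\delta\pi_d(t-x+u)\}\kappa_d(du).$$

By the vanishing moments of the patterns,

$$B_0=w(d+1)+\delta R_0,\qquad B_1=w(d+1)m_0+\delta R_1.$$

Here $m_0$ is affine, does not depend on $(t,\xi)$, and satisfies $|m_0-10d|\le2$ on $(-1,2)$. The functions $R_r$ vanish identically in case I, and vanish at multiples of $h$ in case II. Their $l$th derivatives are $O(h^{-l})$.

Put $(t_k,\delta_k)=(0,1)$ for $k<d$, and $(t_d,\delta_d)=(t,\delta)$. Then

$$W_{k,r}(x)=w\delta_k\int(20k+x-u)^r\pi_k(t_k-x+u)\{1+\pi_k(u)\}\kappa_k(du), \tag{4.4}$$

except that, in case II,

$$W_{d,r}(x)=w\delta\int(20d+u)^r\pi_d(t-x+u)\pi_d(u)\,\kappa_d(du). \tag{4.5}$$

The $l$th derivative of $W_{k,r}$ is thus $O(\delta_kh^{-l})$. Moreover,

$$\{m(\boldsymbol x)-m_0(x_d)\}f(\boldsymbol x)=\delta(R_1-m_0R_0)(x_d)\prod_{k<d}B_0(x_k)+(W_{d,1}-m_0W_{d,0})(x_d)\prod_{k<d}W_{k,0}(x_k). \tag{4.6}$$

On $D'$, both (4.6) and $f-\{w(d+1)\}^d$ have derivatives of order $l$ bounded by $C\delta h^{-l}$, for $0\le l\le p+1$. Hence $f$ is bounded below for large $n$, and the same derivative bounds hold for $m-m_0$. In particular, an increment over distance $r$ of a derivative of $m-m_0$ of order $p$ is at most

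$$C\delta h^{-p}\min(1,r/h)\le Cr^{s-p}.$$

This proves Condition 2. All the models therefore lie in $\mathcal P$ if $A$ is large enough.

*Step 4: separation.* If $x\in[0,1]$ is a multiple of $h$, then (4.4) and (4.5) reduce to

$$W_{k,r}(x)=\frac{w\phi_2\delta_k}{L_k}\sum_z y_z^r\,\xi_{k,z}\,\xi_{k,z+t_k-x}. \tag{4.7}$$

Here $y_z=20k+x-z$ for (4.4), and $y_z=20d+z$ for (4.5).

At $x=t_k$ all the sign products equal $1$. Hence $W_{k,0}(t_k)=w\phi_2\delta_k$, and

$$(W_{d,1}-m_0W_{d,0})(t)\ge w\phi_2\delta(10d-3).$$

Call $\xi$ *good for $t$* if $|W_{k,r}(x)|\le\delta_k/\ln n$ for all $k$ and $r$, and all multiples $x\ne t_k$ of $h$ in $[0,1]$.

Choose the signs independently and uniformly. For $x\ne t_k$, the nonzero products in (4.7) are independent signs, because the pairs of indices form disjoint paths. If a comb has exponent $0$, it has one tooth and these sums vanish. Otherwise $L_k$ is at least a fixed positive power of $n$. Hoeffding's inequality then bounds the probability of a violation for that comb by $CM\exp\{-L_k/(C\ln^2n)\}$. So $\xi$ is good for $t$ with probability $1-o(1)$, uniformly in $t$.

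Let $\boldsymbol t=(0,\dots,0,t)$, and suppose that $\xi$ is good for $t$. By (4.6), $m-m_0\ge\delta/C$ at $\boldsymbol t$. At every other point of $D$ whose coordinates are multiples of $h$, we have $|m-m_0|\le C\delta/\ln n$.

Now let $m$ and $m'$ come from good pairs $(t,\xi)$ and $(t',\xi')$ with $t\ne t'$. Take the forward difference of $m-m'$ at $\boldsymbol t$, of order $\boldsymbol j$ and step $h$. It does not involve the point $\boldsymbol t'$, because $|t-t'|\ge(p+1)h$. Its modulus is therefore at least $\delta/C$ for large $n$. It also equals $h^{|\boldsymbol j|}$ times an average of $D^{\boldsymbol j}(m-m')$ over points of $D$. Hence, for some $c_0>0$ depending on $\eta$,

$$\sup_D|D^{\boldsymbol j}m-D^{\boldsymbol j}m'|\ge2c_0(h_n^*)^{s-|\boldsymbol j|}. \tag{4.8}$$

*Step 5: the likelihood ratios.* The data are equivalent to the signal sample together with the noise sample. We add side information. In case I we reveal the sign of every tooth that contains a noise observation, after undoing the translation. In case II we reveal all the signs.

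Let $P_t$ be the law of the augmented data when $\xi$ is uniform. Let $P_*$ be the corresponding law with $\delta=0$, which does not depend on $t$. We claim that $\mathcal L_t=dP_t/dP_*$ satisfies

$$E_*\mathcal L_t^2\le n^{4^d\eta^2}+2d\quad\text{for large }n. \tag{4.9}$$

In case II only the noise law depends on $\delta$. By (4.1),

$$E_*\mathcal L_t^2=\Big\{1+\frac{\delta^2\phi_2hL_d}{8(d+1)}\Big\}^n\le\exp(2\delta^2nh^{1-b})\le n^{2\eta^2}.$$

In case I all the combs have the same number $L$ of teeth. The noise sample and the revealed signs have the same law under $P_t$ and $P_*$. Given them, the unrevealed signs are still independent and uniform, since they do not enter the likelihood of the noise. Thus $\mathcal L_t$ is the average of (4.3), with $\mathcal E=\{1,\dots,n\}$, over the unrevealed signs.

Let $\xi$ and $\xi'$ be two conditionally independent completions of the revealed signs, and put $\Sigma_k=\sum_z\xi_{k,z}\xi'_{k,z}$. Under $P_*$ the signal is i.i.d. with law $\lambda$. Given its labels, each run contributes the factor

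$$1+\prod_{k=1}^d\int q_kq_k'\,d\ell=1+\delta^2(\phi_2h/8)^d\prod_{k=1}^d\Sigma_k$$

to the expected product of the two densities. There are at most $n$ runs, so

$$E_*\mathcal L_t^2\le E\exp\Big(n\delta^2h^d\prod_{k=1}^d|\Sigma_k|\Big). \tag{4.10}$$

The revealed signs contribute at most $n'=\min(n,L)$ to $\Sigma_k$. The remainder $\Sigma_k'$ is conditionally a sum of at most $L$ independent signs. Let $V=\max_k|\Sigma_k'|$, so that $V\le L$.

If $V\le n'$, the exponent in (4.10) is at most

$$2^d\delta^2n(hn')^d\le4^d\delta^2N_n(h)\le4^d\eta^2\ln n.$$

If $V>n'$, then necessarily $n'=n<V$. Since $hV\le hL\le1$, the exponent is at most

$$2^d\delta^2n(hV)^d\le2^d\delta^2V^2/L\le V^2/(4L)$$

for large $n$. The standard sub-Gaussian bound $E\exp\{(\Sigma_k')^2/(4L)\}\le\sqrt2$ now gives (4.9).

*Step 6: conclusion.* Given an estimator $\hat g$, let $\mathcal A_t$ be the event that its uniform distance on $D$ from $D^{\boldsymbol j}m$ is less than $c_0(h_n^*)^{s-|\boldsymbol j|}$ for some $\xi$ that is good for $t$. By (4.8), these events are disjoint. Two applications of the Cauchy–Schwarz inequality give

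$$\frac1{|\mathcal T|}\sum_tP_t[\mathcal A_t]\le\frac1{|\mathcal T|}\sum_t\{E_*\mathcal L_t^2\;P_*[\mathcal A_t]\}^{1/2}\le\Big(\frac{n^{4^d\eta^2}+2d}{|\mathcal T|}\Big)^{1/2}.$$

The cardinality $|\mathcal T|$ is at least a fixed positive power of $n$, so the right-hand side tends to zero when $\eta$ is small. Signs that are not good have probability $o(1)$. Hence the success probability of $\hat g$, averaged over $(t,\xi)$, tends to zero uniformly in $\hat g$. □

## 5. RATES UNDER INTEGRATED SQUARED LOSS

### 5.1. *Main results*

In Stone's theory, the optimal uniform and $L_2$ rates differ by a logarithmic factor. For filters they can differ by a power of $n$. To show this we shrink the empirical noise laws before remixing. Products of empirical characteristic functions were used for convolution densities by Chesneau, Comte and Navarro (2013). The property of soft thresholding that we need is the one exploited by Donoho (1995).

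Let $\varphi$ and $\hat\varphi_k$ be the characteristic functions of $\nu$ and $\hat\nu_k$. Put

$$\hat\Phi(\boldsymbol\omega)=\int\chi(y_d)\exp(\mathrm i\boldsymbol\omega\cdot\boldsymbol y)\,d\hat\mu,\qquad \check H(\boldsymbol\omega)=\int H(\boldsymbol u)\exp(-\mathrm i\boldsymbol\omega\cdot\boldsymbol u)\,d\boldsymbol u.$$

The Fourier transform of $\Gamma_n(\cdot\,;\chi,H)$ is $\check H(h\boldsymbol\omega)\hat\Phi(\boldsymbol\omega)\prod_k\hat\varphi_k(\omega_k)$. Define $\tilde\Gamma_n\in L_2(R^d)$ by replacing each $\hat\varphi_k$ with

$$\tilde\varphi_k=\hat\varphi_k\,(1-\eta_n/|\hat\varphi_k|)_+,\qquad \eta_n^2=4\ln(nh^{-d})/n_0.$$

Form $\tilde{\boldsymbol S}_n$ and $\tilde{\boldsymbol\tau}_n$ from $\tilde\Gamma_n$ as in Section 2. Let $\tilde{\boldsymbol\beta}$ be the minimizer of least Euclidean norm of $\|\tilde{\boldsymbol\tau}_n-\tilde{\boldsymbol S}_n\boldsymbol v\|$ over vectors $\boldsymbol v$ with entries in $[-A,A]$. Set $\widetilde{D^{\boldsymbol j}m}=\boldsymbol j!\,h^{-|\boldsymbol j|}\tilde\beta_{\boldsymbol j}$.

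THEOREM 4. *Let Conditions 1, 2 and 3(a) hold with $c>\sigma/(\sigma-2)$, and let $h=(\ln n/n)^{1/(2s+d_*)}$. Then, for every $s>0$ and $|\boldsymbol j|\le p$, and for large $n$,*

$$\Big(E\int_D|\widetilde{D^{\boldsymbol j}m}-D^{\boldsymbol j}m|^2\Big)^{1/2}\le C(\ln n/n)^{(s-|\boldsymbol j|)/(2s+d_*)}.$$

REMARK 3. Take the class of Section 4 with $a=b=1$, $s<1/2$ and $c>\sigma/(\sigma-2)$. The filter can be estimated in $L_2$ at the rate $(\ln n/n)^{1/2}$, however small $s$ is. By Theorem 3, its uniform error cannot be of smaller order than $(\ln n/n^{d+1})^{s/(2s+d)}$, which is polynomially larger. No lower bound is claimed for Theorem 4.

### 5.2. *Proofs*

PROOF OF THEOREM 4. Let $\Phi=E\hat\Phi$. Davydov's inequality gives $E|\hat\Phi-\Phi|^2\le C/n$ at every frequency.

Fix $\boldsymbol\omega$. By Hoeffding's inequality, $|\hat\varphi_k(\omega_k)-\varphi(\omega_k)|\le\eta_n$ for all $k$, except with probability at most $4dh^d/n$. When these inequalities hold, $|\tilde\varphi_k|\le|\varphi|$ and $|\tilde\varphi_k-\varphi|\le2\eta_n$ at $\omega_k$. In all cases $|\tilde\varphi_k|\le1$. Telescoping the product, and using the independence of signal and noise, we obtain

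$$E\Big|\hat\Phi\prod_k\tilde\varphi_k(\omega_k)-\Phi\prod_k\varphi(\omega_k)\Big|^2\le\frac Cn\prod_k|\varphi(\omega_k)|^2+C\eta_n^2|\Phi|^2\sum_k\prod_{l\ne k}|\varphi(\omega_l)|^2+\frac{Ch^d}n.$$

Multiply by $|\check H(h\boldsymbol\omega)|^2$ and integrate. The last term contributes $O(1/n)$. By Plancherel's theorem, the other terms lead to the squared $L_2$ norms of

$$h^{-d}EH\Big(\frac{\boldsymbol\varepsilon_0-\boldsymbol x}h\Big)\qquad\text{and}\qquad h^{-d}E\Big\{\chi(Y_d)H\Big(\frac{\boldsymbol X^{\{k\}}-\boldsymbol x}h\Big)\Big\}.$$

These functions of $\boldsymbol x$ have bounded $L_1$ norms. By Condition 1, their suprema are at most $Ch^{-d(1-a)}$ and $Ch^{b-1}$, respectively. Hence

$$E\int|\tilde\Gamma_n-\Gamma|^2\le\frac{C}{nh^{d(1-a)}}+\frac{C\ln n}{nh^{1-b}}\le Ch^{2s}. \tag{5.1}$$

The true vector $\boldsymbol\beta$ has entries in $[-A,A]$. The definition of $\tilde{\boldsymbol\beta}$ therefore gives $\|\tilde{\boldsymbol S}_n(\tilde{\boldsymbol\beta}-\boldsymbol\beta)\|\le2\|\tilde{\boldsymbol\tau}_n-\tilde{\boldsymbol S}_n\boldsymbol\beta\|$. Since both $\boldsymbol\beta$ and $\tilde{\boldsymbol\beta}$ are bounded, (2.2) yields

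$$\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|\le C\|\boldsymbol S(\tilde{\boldsymbol\beta}-\boldsymbol\beta)\|\le C\big(\|\tilde{\boldsymbol\tau}_n-\boldsymbol\tau\|+\|\tilde{\boldsymbol S}_n-\boldsymbol S\|+h^s\big)$$

on $D$. Square, integrate over $D$, take expectations and apply (5.1) to each entry. □
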